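\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Mcl}{\mathfrak{M}}
\newcommand{\dq}{\partial^{+}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\obj}[1]{\textnormal{\ \small$[\,\mathsf{#1}\,]$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{$V$-Learning with Point Predictions:\\ Greedy Inconsistency and a Sharp Exploration Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine when $V$-learning can control a noisy system with a model that
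predicts only the mean successor. The algorithm scores actions through this
model and trains its value function on executed transitions. Consider a
controlled diffusion with constant noise, discretized into $H$ steps, and
exact population training with exploration probability $\eps$. We prove that
the worst-case loss of the deployed controller over Lipschitz instances is
\[
\Theta\Bigl(\eps+\frac1{1+\eps H}\Bigr)
\]
in every dimension and for every finite action set. Uniform consistency
therefore holds exactly when $\eps\to0$ and $\eps H\to\infty$, and the best
exploration probability has order $H^{-1/2}$. Greedy training also fails on
an explicit open set of fixed smooth two-action problems. Their switching
surfaces leave behind wrong actions in stripes of width $O(1/H)$, and the
point prediction sustains these stripes. Exploration damps them, and is
needed for this purpose even with full state coverage and unlimited data.
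\end{abstract}

\section{Introduction}

Deep $V$-learning, as used in robot navigation \cite{cadrl,sarl}, chooses an
action by evaluating a state-value function at a predicted successor. Its
regression target comes from the transition that actually occurs. The value
function is thus trained under the true noise, while the action is chosen as
if the next step had none.

Kolomeytsev \cite{kol} bounds the policy loss of this algorithm by six
residuals and a final score error. He obtains consistency with an exact
expectation oracle or a known deterministic model, letting exploration decay
to zero \cite[Corollaries~6.4 and~6.5]{kol}. We ask about the case between
these two. \emph{If the dynamics are noisy and the model predicts their mean
exactly, does the deployed controller become optimal as the control step
shrinks?}

There is a good reason to expect so. When the noise does not depend on the
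action, it does not enter the maximization in the Hamilton--Jacobi--Bellman
equation. For a smooth value function and step $1/H$, ignoring the noise
shifts all action scores by a common amount, up to $O(H^{-2})$. This suggests
a total loss of order $1/H$.

The answer is negative for greedy training. A wrong action creates a narrow
dip in the learned value. The true kernel averages over the dip, but the
point model predicts landing exactly in it. The next level may then choose a
wrong action to avoid the dip, creating another. We show that this process
starts by itself on smooth problems, and we find how much exploration stops
it.

\subsection{Objects of the analysis}

Our main object is the population recursion, tagged $\mathsf{Pop}$. Of the
six residuals in \cite{kol}, it has only those for action selection and
exploration. Statements tagged $\mathsf{G}$ hold for arbitrary action
selectors, and $\mathsf{Fit}$ marks statements about fitted iterates. Loss is
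always measured against the optimum of the same $H$-step problem, so it
contains no time-discretization error.

\paragraph{Main results.}
\begin{enumerate}[label=\textnormal{(C\arabic*)},leftmargin=3.1em,itemsep=2pt]
\item \emph{Sharp policy-loss rate.}
The worst-case loss is of order $\eps+(1+\eps H)^{-1}$, uniformly in
$\eps\in[0,1]$ and without logarithmic factors (Theorem~\ref{thm:rate}). No
margin condition or continuity of the learned value is assumed.
\item \emph{Inconsistency on fixed smooth problems.}
An explicit open condition at one switching point forces a positive limiting
loss whenever $\eps H$ is bounded (Theorem~\ref{thm:smooth}). One example is
steering left or right at unit speed on a circle, with terminal reward
$\cos x$ and running reward $\frac12\sin x$.
\item \emph{Consequences for training.}
The expected number of exploratory actions per episode must diverge, and
order $\sqrt H$ is optimal in the worst case (Corollary~\ref{cor:schedule}).
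The failure carries over to fitted iterates with vanishing regression error
and exploration annealed to zero (Proposition~\ref{prop:fit}). Giving the
model any fixed positive noise level, even a wrong one, also restores
consistency (Proposition~\ref{prop:jitter}).
\end{enumerate}
Section~\ref{sec:related} compares these results with earlier work.

\section{Model and algorithm}

\noindent\textbf{Standing assumptions.}
Fix $d\ge1$, $N\ge2$, $\sigma>0$, and $B\ge4$. The state space is
$\T=(\R/2\pi\mathbb Z)^d$ with uniform law $\mu$, and $\|\cdot\|_p$ is the
$L^p(\mu)$ norm. Functions on $\T$ are identified with periodic functions on
$\R^d$. The actions are $0,\ldots,N-1$. An instance consists of a drift
$b(t,x,a)\in\R^d$, a reward rate $r(t,x,a)$, and a terminal reward $\Phi(x)$,
where $t\in[0,1]$ is the \emph{remaining} time. It belongs to the class
$\Mcl$ if $b$ and $r$ are bounded by $B$ and $B$-Lipschitz in each of $t$ and
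$x$, and $\|\Phi\|_{C^3}\le B$.

Put $\delta=1/H$, $b_h=b(h\delta,\cdot,\cdot)$, and
$r_h=r(h\delta,\cdot,\cdot)$. With $h$ steps remaining, action $a$ earns
$\delta r_h(X_h,a)$ and leads to
\[
X_{h-1}=F_h^a(X_h)+\sigma\sqrt\delta\,Z_h,\qquad
F_h^a(x):=x+\delta b_h(x,a),
\]
where the $Z_h$ are independent standard Gaussian vectors. An episode starts
at $X_H\sim\mu$ and ends with reward $\Phi(X_0)$. Write $J(\pi)$ for the
expected return of a policy. For real $m>0$, let $\varphi_m$ be the density
of $\mathcal N(0,m\delta\sigma^2I)$, and set $P^mu=\varphi_m*u$ and $P=P^1$.

\paragraph{Population recursion.}
Start from $V_0=\Phi$. At level $h$, the true score and the point score are
\begin{equation}
Q_h(x,a)=\delta r_h(x,a)+(PV_{h-1})(F_h^a(x)),\qquad
\widehat Q_h(x,a)=\delta r_h(x,a)+V_{h-1}(F_h^a(x)).
\label{eq:scores}
\end{equation}
Let $a_h(x)$ maximize $\widehat Q_h(x,\cdot)$, with ties broken by a fixed
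order. Under $\eps$-greedy collection, the conditional mean of the
executed-transition target is
\begin{equation}
V_h(x)=(1-\eps)\,Q_h(x,a_h(x))+\frac\eps N\sum_aQ_h(x,a).
\label{eq:rec}
\end{equation}
The deployed controller $\widehat\pi=(a_h)$ does not explore. Its loss is
\[
\Loss_H(\eps):=\sup_\pi J(\pi)-J(\widehat\pi).
\]

Treat the terminal reward as one more clock level. Then exact population
updates of the generative-reset procedure in \cite{kol}, with the frozen
network acting, reach~\eqref{eq:rec} after $H+1$ target copies from any
initialization. A near-unit discount $\gamma=e^{-\varkappa/H}$ reduces to our
setting on multiplying $V_h$ by $\gamma^{-h}$ and $r(t,\cdot,\cdot)$ by
$e^{\varkappa t}$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$
depend only on $(d,N,\sigma,B)$, and $H$ exceeds a constant of the same kind.
In particular $B\delta\le\frac12$, so each $F_h^a$ is a bi-Lipschitz
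bijection. For a sequence of functions, write
$\avg u:=\delta\sum_{h=1}^H\int u_h\,d\mu$.

\section{Action defect and policy-loss propagation}

\subsection{Smoothing estimates}

Set $U_h=PV_{h-1}$ and rescale the true score as in advantage updating
\cite{baird}:
\begin{equation}
G_h(x,a):=\frac{Q_h(x,a)-U_h(x)}\delta
=r_h(x,a)+\int_0^1b_h(x,a)\cdot\nabla U_h\bigl(x+u\delta b_h(x,a)\bigr)\,du.
\label{eq:G}
\end{equation}
The \emph{disadvantage} of an action and the \emph{defect} of the selector are
\[
A_h(x,a):=\max_{a'}G_h(x,a')-G_h(x,a),\qquad D_h(x):=A_h(x,a_h(x))\ge0.
\]
With $S_h:=(1-\eps)\max_aG_h(\cdot,a)+\frac\eps N\sum_aG_h(\cdot,a)$,
recursion~\eqref{eq:rec} becomes
\begin{equation}
V_h=U_h+\delta f_h,\qquad f_h:=S_h-(1-\eps)D_h,\qquad
U_h=P^h\Phi+\delta\sum_{m=1}^{h-1}P^mf_{h-m}.
\label{eq:duhamel}
\end{equation}
The function $U_h$ is smooth, whereas $D_h$ and $V_h$ can jump.

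We use two elementary tools. For $m\ge\frac12$, $0\le k\le3$, and
$|v|\le B\delta$, differentiation of the Gaussian density gives
\begin{equation}
\begin{aligned}
|\nabla^k\varphi_m(z+v)|&\le C(m\delta)^{-k/2}\varphi_{6m}(z),\\
|\nabla(\varphi_{m+1}-\varphi_m)(z+v)|&\le C\delta(m\delta)^{-3/2}\varphi_{6m}(z).
\end{aligned}
\label{eq:kernel}
\end{equation}
For nonnegative numbers $y_1,\ldots,y_H$, the singular Gronwall inequality is
\begin{equation}
y_h\le K+C\delta\sum_{m=1}^{h-1}(m\delta)^{-1/2}y_{h-m}\ \text{ for all }h
\quad\Longrightarrow\quad\max_hy_h\le C'K.
\label{eq:gronwall}
\end{equation}
It follows by maximizing $e^{-\omega h\delta}y_h$, with $\omega$ chosen so that
$C\int_0^\infty u^{-1/2}e^{-\omega u}du\le\frac12$.

\begin{lemma}[Regularity of the true scores\obj{G}]\label{lem:reg}
Put $L_h:=1+|\nabla^2U_h|$. For arbitrary measurable selectors
in~\eqref{eq:rec}:
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
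\item $|\nabla U_h|+|G_h|+|f_h|+D_h\le C$;
\item $|G_h(x,a)-G_j(y,a)|\le C|x-y|^{1/2}+C(|h-j|\delta)^{1/2}$;
\item $L_h\le C\log H$, $\ L_h(y)\le L_h(x)+C|x-y|/\sqrt\delta$, and
\[
|G_h(y,a)-G_h(x,a)|\le C|x-y|\bigl(L_h(x)+|x-y|/\sqrt\delta\bigr);
\]
\item $\avg L\le C$.
\end{enumerate}
The bounds on differences of $G_h$ also hold for $A_h$ and $S_h$.
\end{lemma}

\begin{lemma}[Two-sided occupancy comparison\obj{G}]\label{lem:occ}
For every deterministic Markov policy $\pi$ and measurable $0\le u_h\le1$,
\[
c\avg u^2\le\E^\pi\Bigl[\delta\sum_{h=1}^Hu_h(X_h)\Bigr]\le C\avg u .
\]
\end{lemma}

\noindent\emph{Proofs:} See Appendix~\ref{app}.

\subsection{Policy-loss bound}

\begin{proposition}[Loss and mean defect\obj{G}]\label{prop:loss}
$c\avg D^2-C\eps\le\Loss_H(\eps)\le C\avg D+C\eps$.
\end{proposition}

\begin{proof}
For a deterministic Markov policy $\pi$, telescoping as in \cite{kl} gives
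\begin{align*}
J(\pi)-\int V_H\,d\mu
&=\E^\pi\sum_h\bigl\{Q_h(X_h,\pi_h(X_h))-V_h(X_h)\bigr\}\\
&=\E^\pi\Bigl[\delta\sum_h\bigl\{D_h(X_h)-A_h(X_h,\pi_h(X_h))\bigr\}\Bigr]+O(\eps).
\end{align*}
The last sum vanishes for $\pi=\widehat\pi$. For an optimal policy, drop
$-A_h$ and apply the upper bound of Lemma~\ref{lem:occ}. For a policy that
maximizes $Q_h$, the term $A_h$ is zero and the lower bound applies.
\end{proof}

\section{Exploration and the action defect}

\subsection{Transport inequality}

\begin{lemma}[Defects are transported and damped\obj{Pop}]\label{lem:transport}
For $1\le h<H$, every state $x$, and every action $a$,
\begin{equation}
A_h(x,a_{h+1}(x))\le A_h(x,a)+(1-\eps)D_h\bigl(F_{h+1}^a(x)\bigr)+C\delta L_h(x).
\label{eq:transport}
\end{equation}
\end{lemma}

\begin{proof}
Insert $V_h=U_h+\delta f_h$ in the point score. We have
$|F_{h+1}^a-F_h^a|\le B\delta^2$ and $|r_{h+1}-r_h|\le B\delta$, so
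Lemma~\ref{lem:reg}(i),(iii) gives
\[
\frac{\widehat Q_{h+1}(x,a)-U_h(x)}\delta
=G_h(x,a)+S_h(x)-(1-\eps)D_h\bigl(F_{h+1}^a(x)\bigr)+O(\delta L_h(x)).
\]
Compare the maximizer $a_{h+1}(x)$ with $a$, and discard the nonnegative
defect at the maximizer's successor.
\end{proof}

The left side of~\eqref{eq:transport} evaluates the new action with the old
disadvantage. Replacing $A_h$ by $A_{h+1}$ costs $O(\sqrt\delta)$, so direct
iteration gives only $D_h\le C\sqrt\delta/\eps$. To reach $\delta/\eps$, we
show that the true scores are close to affine in $h$ over short windows. Define
\[
E_h:=|\nabla(U_{h+1}-2U_h+U_{h-1})|\quad(2\le h<H),\qquad E_1=E_H=0.
\]

\begin{lemma}[Second differences across levels\obj{Pop}]\label{lem:second}
$\avg E\le C\delta$ for every $\eps\in[0,1]$.
\end{lemma}

\begin{proof}
\emph{Step 1 (one-sided bound).}
Fix $z$ and let $a$ maximize $G_h(z,\cdot)$. Lemmas~\ref{lem:reg}
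and~\ref{lem:transport} give, for all $x\in\R^d$,
\[
D_{h+1}(x)\le D_h\bigl(F_{h+1}^a(x)\bigr)
+C|x-z|\bigl(L_h(z)+|x-z|/\sqrt\delta\bigr)+C\sqrt\delta .
\]
Integrate against $\varphi_{1/2}(z-x)\,dx$ and substitute $y=F_{h+1}^a(x)$ in
the first term on the right. The Jacobian is $1+O(\delta)$ and
$|y-x|\le B\delta$. By~\eqref{eq:kernel}, that term becomes
$P^{1/2}D_h(z)+O(\sqrt\delta)$. Hence
\[
P^{1/2}(D_{h+1}-D_h)\le C\sqrt\delta\,L_h .
\]

\emph{Step 2 (total variation).}
Apply $\|u\|_1=2\|u_+\|_1-\int u\,d\mu$ to the left side and sum over $h$.
The integrals telescope, so Lemma~\ref{lem:reg}(iv) yields
$\delta\sum_{h<H}\|P^{1/2}(D_{h+1}-D_h)\|_1\le C\sqrt\delta$. Put $f_j=0$ for
$j\le0$ and $\dot f_j=f_{j+1}-f_j$. Since $|S_{h+1}-S_h|\le C\sqrt\delta$ and
$|\dot f_0|\le C$,
\begin{equation}
\delta\sum_{j=0}^{H-1}\|P^{1/2}\dot f_j\|_1\le C\sqrt\delta .
\label{eq:tv}
\end{equation}

\emph{Step 3 (smoothing).}
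Differencing~\eqref{eq:duhamel} twice gives
\[
U_{h+1}-2U_h+U_{h-1}=(P-I)^2P^{h-1}\Phi+\delta P\dot f_{h-1}
+\delta\sum_{m\ge1}(P^{m+1}-P^m)\dot f_{h-1-m}.
\]
The first term has gradient $O(\delta)$ because $\Phi\in C^3$. Factor
$P^{1/2}$ out of the other terms and use~\eqref{eq:kernel}:
\[
\|E_h\|_1\le C\delta+C\sqrt\delta\sum_{m\ge0}(m+1)^{-3/2}\|P^{1/2}\dot f_{h-1-m}\|_1 .
\]
Summing over $h$ and applying~\eqref{eq:tv} proves the claim.
\end{proof}

\subsection{Upper bound}

\begin{theorem}[Mean defect under exploration\obj{Pop}]\label{thm:defect}
For every instance in $\Mcl$ and every $\eps\in(0,1]$,
\[
\avg D\le C\bigl(\sqrt\delta+\delta/\eps\bigr).
\]
\end{theorem}

\begin{proof}
Put $n=N^3$, fix $h>n$ and $x$, and set
$\eta:=\sum_{j=h-n}^h\{\delta L_j(x)+E_j(x)\}$. We prove
\begin{equation}
D_h(x)\le C\sqrt\delta+C\eta/\eps .
\label{eq:pointwise}
\end{equation}
Averaging then gives the theorem by Lemmas~\ref{lem:reg}(iv)
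and~\ref{lem:second}, since the first $n$ levels contribute $O(\delta)$.

\emph{Step 1 (affine scores).}
For each action, define the affine function
\[
\ell_a(j):=r_h(x,a)+b_h(x,a)\cdot
\bigl\{\nabla U_h(x)+(j-h)\nabla(U_h-U_{h-1})(x)\bigr\}.
\]
By~\eqref{eq:G} and Lemma~\ref{lem:reg},
$|G_j(x,a)-\ell_a(j)|\le C\eta$ for $h-n\le j\le h$.

\emph{Step 2 (tracing the defect).}
Set $x_h=x$. For $j=h-1,\ldots,h-n$, let $x_j=F_{j+1}^a(x_{j+1})$, where $a$
maximizes $G_j(x_{j+1},\cdot)$. Write $\mathsf a_j=a_j(x_j)$ for
$h-n\le j\le h$. All these points are within $nB\delta$ of $x$.
Apply~\eqref{eq:transport} at $x_{j+1}$ and move every evaluation to $x$ by
Lemma~\ref{lem:reg}(iii):
\begin{equation}
A_j(x,\mathsf a_{j+1})\le(1-\eps)A_j(x,\mathsf a_j)+C\eta,\qquad h-n\le j<h.
\label{eq:chain}
\end{equation}
Since $|A_{j+1}-A_j|\le C\sqrt\delta$, at most $n$ uses of~\eqref{eq:chain}
give $A_j(x,\mathsf a_j)\ge D_h(x)-C\sqrt\delta-C\eta$. Substituting this
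back into~\eqref{eq:chain} and using Step~1, we obtain
\begin{equation}
\ell_{\mathsf a_{j+1}}(j)-\ell_{\mathsf a_j}(j)
\ge\eps\bigl(D_h(x)-C\sqrt\delta\bigr)-C\eta,\qquad h-n\le j<h.
\label{eq:ascent}
\end{equation}

\emph{Step 3 (counting actions).}
The sign of each difference $\ell_a-\ell_{a'}$, with values in $\{-1,0,1\}$,
changes at most twice. The $n$ indices therefore split into at most $N^2$
intervals on which the ranking of actions, including ties, is constant. One
interval contains $N$ consecutive indices. If the right side
of~\eqref{eq:ascent} were positive, these indices would give $N+1$ actions in
strictly increasing rank. This is impossible, which
proves~\eqref{eq:pointwise}.
\end{proof}

The proof is unchanged for any fixed exploration law, including a point mass
at one default action. What it uses is the factor $1-\eps$
in~\eqref{eq:transport}.

\subsection{Sharpness and lower bounds}\label{sec:lower}

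Call an instance \emph{wait--advance} if action $1$ has a constant drift $e$,
while all other actions have zero drift and a common reward. For such an
instance, write $x^+=x+\delta e$ and $\dq u(x)=\{u(x^+)-u(x)\}/\delta$. Set
\[
\rho_h=r_h(\cdot,0),\quad \chi_h=r_h(\cdot,0)-r_h(\cdot,1),\quad
\alpha_h=\Ind\{a_h=1\},\quad p_h=(1-\eps)\alpha_h+\eps/N .
\]
The true and predicted advantages of waiting, per unit time, are
\[
g_h=\chi_h-\dq U_h,\qquad s_h=\chi_h-\dq V_{h-1}.
\]
Thus $s_h<0$ forces $\alpha_h=1$, and $s_h>0$ forces $\alpha_h=0$. Moreover,
$f_h=\rho_h-p_hg_h$. Substituting $V_h=U_h+\delta f_h$ gives the exact identity
\begin{equation}
\begin{aligned}
s_{h+1}(x)&=\{1-p_h(x)\}\,g_h(x)+p_h(x^+)\,g_h(x^+)-\delta\kappa_h(x),\\
\kappa_h&:=\dq\rho_h-(\chi_{h+1}-\chi_h)/\delta .
\end{aligned}
\label{eq:identity}
\end{equation}
Suppose level $h$ advances at $x$ and waits at $x^+$. Then the two weights
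in~\eqref{eq:identity} sum to $\eps$. At $\eps=0$ the true gap drops out
entirely: the point model compares ``wait, then advance'' with ``advance,
then wait,'' and both reach the same state.

\begin{proposition}[Cost of too little exploration\obj{Pop}]\label{prop:low1}
For every $\eps\in[0,1]$, some instance in $\Mcl$ has
$\Loss_H(\eps)\ge1/\{28(1+\eps H)\}$.
\end{proposition}

\begin{proof}
Put $\theta=1/\{4(1+\eps H)\}$. Take the wait--advance instance with
\[
e=(\pi,0,\ldots,0),\qquad\Phi=0,\qquad
r(t,x,a)=\delta\sin(Hx_1)-\theta t\,\Ind\{a=1\}.
\]
Every $V_h$ is a bounded function of $x_1$ with period $2\pi\delta$. For such
a function $u$, Fourier expansion gives
$Pu=\int u\,d\mu+O(e^{-\sigma^2H/2}\|u\|_\infty)$. With
$\zeta=He^{-\sigma^2H/2}$, it follows that $g_h=\theta h\delta+O(\zeta)$ and
\[
s_{h+1}(x)=\{1-p_h(x)+p_h(x^+)\}\,\theta h\delta+\theta\delta+2\delta\sin(Hx_1)+O(\zeta).
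\]
Let $I_\pm=\{\pm\sin(Hx_1)\ge\frac12\}$. The map $x\mapsto x^+$ sends $I_-$
to $I_+$. Since $s_1=\theta\delta$, we have $\alpha_1\equiv0$. The display is
positive on $I_+$, so $\alpha_h=0$ there at every level.

On $I_-$, the first term of the display is $\theta\delta$ for $h=1$, and it
is at most $\eps\theta$ whenever $\alpha_h(x)=1$. Both numbers are at most
$\delta/4$. By induction, $s_{h+1}\le-\delta/2+O(\zeta)<0$ on $I_-$, so
$\alpha_h=1$ there for all $h\ge2$.

Under every policy, the sine reward has mean $O(\zeta)$ and
$\Pr(X_h\in I_-)=\frac13+O(\zeta)$. Comparison with always waiting gives
$\Loss_H(\eps)\ge\frac13\theta\delta^2\sum_{h=2}^Hh-O(\zeta)\ge\theta/7$,
where we used $\theta\ge\delta/8$.
\end{proof}

\begin{proposition}[Cost of too much exploration\obj{Pop}]\label{prop:low2}
There is a constant $C_0$ such that, for $C_0\sqrt\delta\le\eps\le1$, some
instance in $\Mcl$ has $\Loss_H(\eps)\ge c\eps$.
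\end{proposition}

\noindent\emph{Proof:} See Appendix~\ref{app}. The controller constructed
there pays to avoid states where exploration was costly during training.

\begin{theorem}[Sharp worst-case policy loss\obj{Pop}]\label{thm:rate}
There are $c,C,H_0>0$, depending only on $(d,N,\sigma,B)$, such that for all
$H\ge H_0$ and $\eps\in[0,1]$,
\[
c\Bigl(\eps+\frac1{1+\eps H}\Bigr)\le\sup_{\Mcl}\Loss_H(\eps)
\le C\Bigl(\eps+\frac1{1+\eps H}\Bigr).
\]
\end{theorem}

\begin{proof}
For $\eps H\le1$, the upper bound holds because returns are bounded.
Otherwise combine Proposition~\ref{prop:loss}, Theorem~\ref{thm:defect}, and
$2\sqrt\delta\le\eps+\delta/\eps$. For $\eps\ge C_0\sqrt\delta$, the lower
bound follows from Propositions~\ref{prop:low1} and~\ref{prop:low2}. For
smaller $\eps$ we have $\eps(1+\eps H)\le1+C_0^2$, so
Proposition~\ref{prop:low1} suffices.
\end{proof}

\section{Inconsistency on smooth instances}\label{sec:smooth}

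The reward in Proposition~\ref{prop:low1} oscillates at scale $\delta$. We
now show that the recursion generates such structure from data that are
smooth and independent of $H$.

\subsection{Switching condition}

\begin{theorem}[Positive limiting loss on a fixed instance\obj{Pop}]\label{thm:smooth}
Let $N=2$, let the drifts $b^0,b^1\in\R^d$ be constant, and let
$r^a=r(\cdot,\cdot,a)$ and $\Phi$ be $C^\infty$. For a point $x_*$, define
\begin{gather*}
e=b^1-b^0,\qquad g(x)=r^0(0,x)-r^1(0,x)-e\cdot\nabla\Phi(x),\\
\kappa=\bigl\{b^1\cdot\nabla r^0-b^0\cdot\nabla r^1-\partial_t(r^0-r^1)\bigr\}(0,x_*).
\end{gather*}
Suppose that, with $\Delta$ denoting the Laplacian,
\begin{equation}
g(x_*)=0,\qquad\kappa\ne0,\qquad
\bigl|2\kappa+\sigma^2e\cdot\nabla\Delta\Phi(x_*)\bigr|<e\cdot\nabla g(x_*).
\label{eq:switch}
\end{equation}
Then, for every $\lambda\in[0,\infty)$,
\[
\liminf_{H\to\infty}\ \inf_{0\le\eps\le\lambda/H}\Loss_H(\eps)>0 .
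\]
\end{theorem}

To leading order, $\kappa\delta^2$ is the reward gained on a noise-free path
by taking the actions in the order $1,0$ instead of $0,1$. The last
inequality in~\eqref{eq:switch} expresses that the switching surface attracts
from both sides. It implies $\nabla g(x_*)\ne0$, so the existence of such a
point persists under small smooth perturbations within this family. For
example, take $d=1$, any $\beta,\sigma>0$, and
\begin{equation}
b^1=\beta,\qquad b^0=-\beta,\qquad r^0=r^1=\tfrac\beta2\sin x,\qquad\Phi=\cos x.
\label{eq:example}
\end{equation}
At $x_*=0$ we have $g=0$, $\kappa=\beta^2$, $\Phi'''=0$, and $eg'=4\beta^2$,
so~\eqref{eq:switch} holds.

\paragraph{Normalization.}
Exchanging the actions reverses the signs of $e,g,\kappa$ and
preserves~\eqref{eq:switch}. We may therefore assume $\kappa>0$; the tie rule
will play no role. The change of variable $x\mapsto x-x_*+h\delta b^0$ at
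level $h$ preserves $\mu$, the loss, $e$, and $\kappa$, and translates $g$.
It produces a smooth wait--advance instance with $x_*=0$, for which we use
the notation of \S\ref{sec:lower}. Put
\[
\Lambda:=e\cdot\nabla g(0)>0,\qquad
w_*:=\tfrac12\bigl\{\Lambda-2\kappa-\sigma^2e\cdot\nabla\Delta\Phi(0)\bigr\}>0 .
\]
In the rest of this section $\eps\le\lambda\delta$ and $t=h\delta$. Constants,
including the lower threshold on $H$, may depend on the instance and on
$\lambda$. With $\psi_h:=p_hg_h$, formula~\eqref{eq:duhamel} gives
\begin{equation}
g_h=\bar g_h+\delta\sum_{m=1}^{h-1}\dq P^m\psi_{h-m},\qquad
\bar g_h:=\chi_h-\dq P^h\Phi-\delta\sum_{m=1}^{h-1}\dq P^m\rho_{h-m}.
\label{eq:gduhamel}
\end{equation}
Smoothness of the data gives $g_1=g+O(\delta)$, $s_1=g+O(\delta)$, and
\begin{equation}
e\cdot\nabla\bar g_h(x)=\Lambda+O(t+|x|),\qquad
\frac{\bar g_{h+1}(x)-\bar g_h(x)}\delta=w_*-\frac\Lambda2+O(t+|x|).
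\label{eq:gbar}
\end{equation}

\subsection{Motion of the switching surface}

\begin{lemma}[Local selection rules and transversality\obj{Pop}]\label{lem:rules}
There are $R,t_0\in(0,1)$ such that the following hold for $|x|\le2R$ and
$h\delta\le t_0$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item If $g_h(x)\le0$ and $g_h(x^+)\le0$, then $\alpha_{h+1}(x)=1$.
\item If $\alpha_h(x)=1$ and $\alpha_h(x^+)=0$, then $\alpha_{h+1}(x)=1$.
\item If $g_h(x)$ and $g_h(x^+)$ exceed $4\kappa\delta$, then
$\alpha_{h+1}(x)=\alpha_h(x)\{1-\alpha_h(x^+)\}$.
\item If $|g_h(x)|\le\delta^{1/4}$, then
$\Lambda/2\le e\cdot\nabla g_h(x)\le2\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\kappa_h(x)=\kappa+O(t+|x|)$, and Lemma~\ref{lem:reg}(ii) gives
$|g_h(x)|\le C(|x|^{1/2}+t^{1/2})$. Choose $R,t_0$ so that
$\kappa/2\le\kappa_h\le2\kappa$ and $\lambda|g_h|\le\kappa/4$ for $|x|\le3R$
and $t\le t_0$. Then~(a) is immediate from~\eqref{eq:identity}. In~(b) the
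weights sum to $\eps$, so $s_{h+1}(x)\le\kappa\delta/4-\kappa\delta/2<0$. For
every other pair of actions at $x,x^+$, one weight is at least $\frac12$.
Under the hypothesis of~(c) this gives $s_{h+1}(x)>0$, which proves~(c).

For~(d), Lemma~\ref{lem:reg}(ii) gives
$|\psi_{h-m}(y)|\le|g_h(x)|+C|x-y|^{1/2}+C(m\delta)^{1/2}$.
Differentiate~\eqref{eq:gduhamel} and use~\eqref{eq:kernel}:
\[
|\nabla(g_h-\bar g_h)(x)|\le C\sum_{m=1}^{h-1}\frac{|g_h(x)|+(m\delta)^{1/4}}m
\le C\delta^{1/4}\log H+Ct^{1/4}.
\]
Now~\eqref{eq:gbar} gives~(d), after decreasing $R$ and $t_0$.
\end{proof}

By rule~(c), an isolated advancing site persists where waiting is better. To
count these sites, we must exclude large jumps of the switching surface from
one level to the next. Put $w_h:=(g_{h+1}-g_h)/\delta$ and $w_0:=0$.

\begin{lemma}[Bounded speed and initial direction\obj{Pop}]\label{lem:speed}
There is a constant $K_1$ such that, for $|x|\le R/2$ and $h\delta\le t_0$,
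\begin{equation}
\alpha_{h+1}(x)\ne\alpha_h(x)\quad\Longrightarrow\quad|g_h(x)|\le K_1\delta .
\label{eq:flip}
\end{equation}
Moreover, $w_h(0)\to w_*$ as $h\delta\to0$, uniformly in $H$ and
$\eps\le\lambda\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1 (actions change only at small gaps).}
Choose $K\ge\max\{4\kappa,2\Lambda\}$ with $|s_1-g_1|\le K\delta$. For
$|x|\le R$ and $h\delta\le t_0$, we claim that
\begin{equation}
\alpha_{h+1}(x)\ne\alpha_h(x)\quad\Longrightarrow\quad
|g_h(x)|\le\delta\{K+|w_{h-1}(x)|\}.
\label{eq:flip0}
\end{equation}
By Lemma~\ref{lem:rules}(d), $g_j(x)<-K\delta$ implies $g_j(x^+)\le0$, and
$g_j(x)>K\delta$ implies $g_j>K\delta$ at $x^+$ and $x^{++}$.

Let $h\ge2$ and suppose that the inequality in~\eqref{eq:flip0} fails. Then
$g_{h-1}(x)$ and $g_h(x)$ are both below $-K\delta$ or both above $K\delta$.
In the first case, rule~(a) gives $\alpha_h(x)=\alpha_{h+1}(x)=1$. In the
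second, rule~(c) at level $h-1$ gives $\alpha_h(x)\le1-\alpha_{h-1}(x^+)$ and
$\alpha_h(x^+)\le\alpha_{h-1}(x^+)$. Thus $\alpha_h(x)\alpha_h(x^+)=0$, and
rule~(c) at level $h$ gives $\alpha_{h+1}(x)=\alpha_h(x)$.

For $h=1$, if $|g_1(x)|>K\delta$, then $s_1(x)$ has the sign of $g_1(x)$, and
rule~(a) or~(c) gives $\alpha_2(x)=\alpha_1(x)$. This
proves~\eqref{eq:flip0}. Since
$\psi_{h+1}-\psi_h=\delta p_{h+1}w_h+(p_{h+1}-p_h)g_h$, we obtain
\begin{equation}
|\psi_{h+1}-\psi_h|\le\delta\bigl(K+|w_h|+|w_{h-1}|\bigr)\qquad\text{on }\{|x|\le R\}.
\label{eq:dpsi}
\end{equation}

\emph{Step 2 (localization).}
Let $\mathcal B\subset\R^d$ be the ball of radius $\varrho$ about $x$, where
$|x|+\varrho\le R$. In~\eqref{eq:gduhamel}, split $\psi_j$ into
$\psi_j\Ind_{\mathcal B}$ and $\psi_j\Ind_{\mathcal B^c}$. Each part $u_j$
contributes to $w_h$ the quantity
\[
\dq P^hu_1+\sum_{m=1}^{h-1}\dq P^m(u_{h+1-m}-u_{h-m})
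=\dq Pu_h+\sum_{m=1}^{h-1}\dq(P^{m+1}-P^m)u_{h-m}.
\]
For the outer part use the right side. By~\eqref{eq:kernel}, its absolute
value at $x$ is at most
\[
C\delta\sum_{m=1}^h(m\delta)^{-3/2}e^{-c\varrho^2/(m\delta)}
\le C\int_0^t\min\{v^{-3/2},\varrho^{-3}\}\,dv
\le C\min\{\varrho^{-1},t\varrho^{-3}\}.
\]
The same final bound holds for
$|\dq P^h(\psi_1\Ind_{\mathcal B^c})(x)|\le Ct^{-1/2}e^{-c\varrho^2/t}$.

For the inner part use the left side and~\eqref{eq:dpsi}. The estimates on
$g_1$, $s_1$, and $\eps$ give $\psi_1=\min\{g,0\}+O(\delta)$ on all of $\R^d$.
Hence $\dq P^h\psi_1=P^h\dq\min\{g,0\}+O(\sqrt\delta)$. Define the uniformly
bounded function
\[
\bar w_h:=(\bar g_{h+1}-\bar g_h)/\delta+P^h\dq\min\{g,0\}.
\]
Combining the two parts yields
\begin{equation}
\begin{aligned}
|w_h(x)-\bar w_h(x)|\le{}&C\min\{\varrho^{-1},t\varrho^{-3}\}+C\sqrt t\\
&+C\delta\sum_{m=1}^{h-1}(m\delta)^{-1/2}\sup_{\mathcal B}\bigl(|w_{h-m}|+|w_{h-m-1}|\bigr).
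\end{aligned}
\label{eq:local}
\end{equation}

\emph{Step 3 (closing the estimate).}
Let $M_h=\sup_{|x|<R}(R-|x|)|w_h(x)|$. Take $\varrho=(R-|x|)/2$, so that
$\sup_{\mathcal B}|w_j|\le M_j/\varrho$. Multiplying~\eqref{eq:local} by
$2\varrho$ and shifting the index in its last term gives
\[
M_h\le C+C\delta\sum_{m=1}^{h-1}(m\delta)^{-1/2}M_{h-m}.
\]
By~\eqref{eq:gronwall}, $|w_h|\le C$ on $\{|x|\le R/2\}$ for $h\delta\le t_0$.
Then~\eqref{eq:flip0} implies~\eqref{eq:flip}.

Finally, take $x=0$ and $\varrho=R/2$ in~\eqref{eq:local} to obtain
$w_h(0)=\bar w_h(0)+O(\sqrt t)$. For a standard Gaussian vector $Z$,
\[
P^h\dq\min\{g,0\}(0)
=\int_0^1\E\bigl[(\Ind_{\{g<0\}}\,e\cdot\nabla g)(\sigma\sqrt t\,Z+u\delta e)\bigr]\,du .
\]
At the displayed argument, $g=\sigma\sqrt t\,\nabla g(0)\cdot Z+O(t(1+|Z|^2))$,
because $\delta\le t$. The integral therefore tends to $\Lambda/2$ as $t\to0$.
Together with~\eqref{eq:gbar}, this gives $w_h(0)\to w_*$.
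\end{proof}

\subsection{Density of wrong actions}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By Lemma~\ref{lem:speed}, there is $t_1\in(0,t_0/2]$ such that
$w_j(0)\ge w_*/2$ for $\delta\le j\delta\le2t_1$. Hence
$g_h(0)\ge w_*t_1/3$ for $t_1\le h\delta\le2t_1$ and large $H$.
Lemma~\ref{lem:reg}(ii) gives $g_h\ge w_*t_1/4$ at these levels on a fixed
neighborhood of $0$. Since $\nabla g(0)\ne0$, this neighborhood contains a
closed ball $\mathcal O\subset\{|x|\le R/2\}$ on which $g<0$. Thus
$\alpha_1=1$ on $\mathcal O$ for large $H$.

Fix a level with $t_1\le h\delta\le2t_1$, and put
$n=\lceil2K_1/\Lambda\rceil+1$. We claim that $\alpha_h$ cannot vanish at
$n+1$ consecutive points $x_i=x+i\delta e$, $0\le i\le n$, of $\mathcal O$.
Suppose that it does, and let $\tau_i$ be the last level below $h$ with
$\alpha_{\tau_i}(x_i)=1$. For $i<n$, we have $\alpha_{\tau_i+1}(x_i)=0$, so
rule~(b) forces $\alpha_{\tau_i}(x_{i+1})=1$. Therefore
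\[
\tau_0\le\tau_1\le\cdots\le\tau_n=:\tau<h .
\]
By~\eqref{eq:flip}, $|g_\tau(x_n)|\le K_1\delta$. Lemma~\ref{lem:reg}(ii)
then gives $|g_\tau|\le\delta^{1/4}$ on the segment from $x_0$ to $x_n$, so
Lemma~\ref{lem:rules}(d) yields
\[
g_\tau(x_0)\le g_\tau(x_1)\le K_1\delta-(n-1)\delta\Lambda/2\le0 .
\]
Rule~(a) gives $\alpha_{\tau+1}(x_0)=1$. This contradicts
$\tau_0<\tau+1\le h$ and proves the claim.

Let $\mathcal O'$ be the concentric ball with half the radius. Integrating
$\sum_{i=0}^n\alpha_h(x+i\delta e)\ge1$ over $\mathcal O'$ gives
\[
\mu\bigl(\mathcal O\cap\{\alpha_h=1\}\bigr)\ge\mu(\mathcal O')/(n+1).
\]
On this set, $D_h=g_h\ge w_*t_1/4$. Summing over $t_1\le h\delta\le2t_1$ gives
$\avg D\ge c$, and Proposition~\ref{prop:loss} completes the proof.
\end{proof}

\section{Consistency and implementation}

\subsection{Exploration schedules}

\begin{corollary}[Exploration threshold\obj{Pop}]\label{cor:schedule}
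We have $\sup_{\Mcl}\Loss_H(\eps_H)\to0$ if and only if $\eps_H\to0$ and
$H\eps_H\to\infty$. The smallest worst-case loss has order $H^{-1/2}$, and
this order is attained exactly when $\eps_H\asymp H^{-1/2}$. For each instance
of Theorem~\ref{thm:smooth} and each schedule $\eps_H\to0$, the loss tends to
zero if and only if $H\eps_H\to\infty$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rate} gives the first two statements and sufficiency in the
third. For necessity, apply Theorem~\ref{thm:smooth} along a subsequence on
which $H\eps_H$ is bounded.
\end{proof}

\subsection{Fitted iterates and noisy predictions}

Fix $H$, and let $V^{(k)}=(V_h^{(k)})_{0\le h\le H}$ be uniformly bounded,
jointly measurable random iterates. Let $a_h^{(k)}$ and $Y_h^{(k)}$ be the
selector and the right side of~\eqref{eq:rec} computed from $V_{h-1}^{(k)}$
with exploration probability $\eps_k$. Put $Y_0^{(k)}=\Phi$. Thus $Y^{(k)}$ is
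the regression function in training block $k$.

\begin{proposition}[Transfer to fitted iterates\obj{Fit}]\label{prop:fit}
Suppose that $\eps_k\to\eps$ and $\E\|V_h^{(k+1)}-Y_h^{(k)}\|_1\to0$ for every
$h$. If the point scores of the population recursion at $\eps$ have unique
maximizers almost everywhere, then the expected loss of $(a_h^{(k)})_h$ tends
to $\Loss_H(\eps)$ as $k\to\infty$. The uniqueness condition holds for
instance~\eqref{eq:example} with $\eps=0$, small fixed $\beta$, and all large
$H$.
\end{proposition}

\noindent\emph{Proof:} See Appendix~\ref{app}.

\smallskip
On that instance, accurate regression with exploration annealed to zero
leaves a loss bounded below independently of $H$. The hypothesis asks the
function class eventually to resolve scale $\delta$. We make no claim for
classes that remain coarser, and we give no finite-sample rate.

\begin{proposition}[Any positive model noise suffices\obj{G}]\label{prop:jitter}
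Fix $\vartheta>0$ and replace $V_{h-1}$ in the point score by
$P^\vartheta V_{h-1}$. The resulting controller has loss at most
$C_\vartheta(\eps+H^{-1/2})$ on $\Mcl$.
\end{proposition}

\begin{proof}
We have $V_{h-1}=P^{h-1}\Phi+\delta\sum_{m=0}^{h-2}P^mf_{h-1-m}$, with $P^0=I$.
As in~\eqref{eq:kernel},
\[
\|\nabla(P^\vartheta-P)V_{h-1}\|_\infty
\le C_\vartheta\delta+C_\vartheta\delta^2\sum_{m\ge0}\{(m+1)\delta\}^{-3/2}
\le C_\vartheta\sqrt\delta .
\]
The predicted successors of two actions are within $2B\delta$ of each other,
so their score errors differ by at most $C_\vartheta\delta^{3/2}$. Hence
$D_h\le C_\vartheta\sqrt\delta$, and Proposition~\ref{prop:loss} applies.
\end{proof}

\subsection{Related work}\label{sec:related}

\paragraph{Deep $V$-learning.}
The closest work is \cite{kol}, from which we take the point score, the
executed-action response, and the deployed controller. That paper constructs
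a three-step loss floor from an incorrect reward model
\cite[Proposition~4.8]{kol}, and observes that the response can jump where
the action switches \cite[Proposition~5.6]{kol}. Here the rewards and mean
dynamics are exact, and the jumps feed back into action selection. The
deployment bound \cite[Theorem~6.1]{kol} adds order $H$ times the uniform
score error in our regime. For nonconstant $\Phi$, that error is already of
order $1/H$ at the first level, so the bound does not vanish. Exploration
enters those bounds as an additive residual, whereas
Theorem~\ref{thm:defect} shows that it also controls the action residual.

\paragraph{Certainty equivalence.}
Doya \cite{doya} selects continuous-time actions from a model of the dynamics
and the gradient of a learned value. Bertsekas \cite{bertsekas} recommends
applying certainty equivalence only after the first lookahead step. We study
certainty equivalence in that first step, with the value trained on the
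resulting behavior.

\paragraph{Continuous-time learning.}
Rescaled advantages are standard \cite{baird,tallec,jiazhou}. Recent
guarantees for diffusions with action-independent noise cover fitted
$q$-learning with a Sobolev proximal step \cite{mou}, direct learning of the
value gradient \cite{ma}, and policy iteration from sampled increments
\cite{yao}. These methods learn an action-dependent critic, and do not
evaluate a discontinuous value at a predicted point. Our use of ellipticity
to bound gradients is classical and is also central to \cite{mou,ma}.

\paragraph{Exploration and stability.}
Perkins and Precup \cite{perkins} use soft, Lipschitz policy improvement to
make approximate policy iteration with linear features converge. Pham, Zhang,
and Zhu \cite{pham} choose an entropy temperature according to the time step
when transferring an optimal regularized policy to continuous time. Our
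population iteration always terminates, and exploration determines the
quality of its limit. We know of no earlier exploration threshold for this
recursion.

\paragraph{Numerical schemes.}
The convergence theorem of Barles and Souganidis \cite{bs} requires a
monotone scheme. Recursion~\eqref{eq:rec} selects with one kernel and
evaluates with another, and is not monotone in general. Hall et al.\
\cite{hall} report that mismatched quadrature can prevent finite-element
policy iteration from converging. Their issue concerns the nonlinear solver,
while ours concerns the limit under refinement.

\section{Conclusion}

For Lipschitz drift control on the torus with constant noise, $V$-learning
with an exact mean prediction has worst-case loss
$\Theta(\eps+(1+\eps H)^{-1})$. Greedy training is inconsistent on an open
family of smooth two-action problems, because the point score preserves wrong
actions created at a switching surface. A vanishing exploration probability
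repairs this exactly when the expected number of exploratory actions per
episode diverges. We have not identified the limiting value under greedy
training, or treated state-dependent noise.

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By~\eqref{eq:G}, $\|f_h\|_\infty\le\|G_h\|_\infty\le B+B\|\nabla U_h\|_\infty$.
Differentiating~\eqref{eq:duhamel} and applying~\eqref{eq:kernel}
and~\eqref{eq:gronwall} proves~(i).

Interpolation between the first and second derivative bounds gives
\[
|\nabla P^mf_j(x)-\nabla P^mf_j(y)|\le C|x-y|^{1/2}(m\delta)^{-3/4}.
\]
Summing shows that $\nabla U_h$ is uniformly $\frac12$-H\"older. Across
levels,
\[
U_{j+n}-U_j=(P^{j+n}-P^j)\Phi+\delta\sum_{m=1}^{j-1}(P^{m+n}-P^m)f_{j-m}
+\delta\sum_{m=1}^nP^mf_{j+n-m}.
\]
Its gradient is at most
$Cn\delta+C\sqrt\delta\sum_{m\ge1}\min\{m^{-1/2},nm^{-3/2}\}\le C\sqrt{n\delta}$.
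Now~\eqref{eq:G} gives~(ii).

The same representation gives $\|\nabla^2U_h\|_\infty\le C\log H$ and
$\|\nabla^3U_h\|_\infty\le C\delta^{-1/2}$, which are the first two claims
of~(iii). By~\eqref{eq:G}, the local Lipschitz constant of $G_h(\cdot,a)$ at
$z$ is then at most $CL_h(z)$. Integration along a segment gives the third.

For~(iv), fix a nonzero frequency $\xi\in\mathbb Z^d$. The corresponding
Fourier coefficient of $\nabla^2(U_h-P^h\Phi)$ is a convolution in $h$ of the
coefficients of $f_h$. The convolution kernel has $\ell^1$ norm at most
\[
\delta|\xi|^2\sum_{m\ge1}e^{-m\delta\sigma^2|\xi|^2/2}\le2/\sigma^2 .
\]
Young's inequality and Parseval's identity give
$\avg{|\nabla^2U|^2}\le C+C\avg{f^2}\le C$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Let $\nu_n$ be the density of the state after $n$ steps with respect to $\mu$.
Let $v_n(x)$ be the next mean displacement under $\pi$, so $|v_n|\le B\delta$.
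Telescoping against the heat semigroup gives
\[
\nu_n(y)=1+\sum_{m=1}^n\int_{\R^d}
\bigl\{\varphi_m(y-x-v_{n-m}(x))-\varphi_m(y-x)\bigr\}\nu_{n-m}(x)\,dx .
\]
The $m$th term is at most $C\delta(m\delta)^{-1/2}\|\nu_{n-m}\|_\infty$.
By~\eqref{eq:gronwall}, $\nu_n\le C$, which proves the upper bound.

With zero drift, the state remains uniform. Let $M$ be the likelihood ratio
of the zero-drift path in $\R^d$ to the controlled path. It is a product of
$H$ Gaussian factors, each with conditional second moment at most
$e^{\delta B^2/\sigma^2}$. For $W=\delta\sum_hu_h(X_h)\in[0,1]$,
Cauchy--Schwarz gives
$\avg u^2=(\E^\pi MW)^2\le e^{B^2/\sigma^2}\E^\pi W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low2}]
Put $\omega=e^{-\sigma^2/2}/(16N)$ and $\Phi=0$. Give every action other than
$1$ zero drift and zero reward, and set
\[
b(t,x,1)=\bigl((t-\tfrac12)_+,0,\ldots,0\bigr),\qquad
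r(t,x,1)=-(\tfrac12-t)_+(1-\sin x_1)-\tfrac14\omega\eps\,(t-\tfrac12)_+ .
\]
All rewards are nonpositive, so the optimal return is zero.

For $h\delta\le\frac12$ there is no drift, the selected action has reward
zero, and $f_h=-\frac\eps N(\frac12-h\delta)(1-\sin x_1)$. At higher levels,
$|f_h|\le\eps+\|\nabla U_h\|_\infty$. Equations~\eqref{eq:duhamel}
and~\eqref{eq:gronwall} give $|f_h|\le C\eps$ at all levels. Hence, for
$\frac12\le h\delta\le\frac12+u$,
\[
\partial_{x_1}U_h(x)=\eps\,\omega_h\cos x_1+O(\eps\sqrt u),\qquad
\omega_h:=\frac\delta N\sum_{j=1}^{h-1}(\tfrac12-j\delta)_+\,e^{-\sigma^2(h-j)\delta/2}\in[\omega,1].
\]
Fix a sufficiently small constant $u>0$, and let
\[
\mathcal S=\bigl\{(h,x):\tfrac12+\tfrac u2\le h\delta\le\tfrac12+u,\ \cos x_1\ge\tfrac34\bigr\}.
\]
Then $\avg{\Ind_{\mathcal S}}\ge c$. By~\eqref{eq:G},
$G_h(x,1)\ge u\omega\eps/8$ on $\mathcal S$, whereas $G_h(x,a)=0$ for $a\ne1$.
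Theorem~\ref{thm:defect} gives
\[
\avg{\Ind_{\mathcal S}\Ind\{a_h\ne1\}}\le C\avg D/\eps
\le C\bigl(\sqrt\delta/\eps+\delta/\eps^2\bigr)\le\tfrac12\avg{\Ind_{\mathcal S}},
\]
once $C_0$ is large enough. The controller therefore takes action $1$ on at
least half of $\mathcal S$, where its cost rate is at least $u\omega\eps/8$.
The lower bound of Lemma~\ref{lem:occ} gives $J(\widehat\pi)\le-c\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
We show by induction on $h$ that $V_h^{(k)}\to V_h$ in
$L^1(\mathbb P\otimes\mu)$. For $h=0$ this is a hypothesis. Assume it for
$h-1$. The maps $F_h^a$ are bi-Lipschitz and $P$ is an $L^1$ contraction, so
both scores in~\eqref{eq:scores} converge in $L^1$. Uniqueness of the limiting
maximizer gives $\E\,\mu\{a_h^{(k)}\ne a_h\}\to0$. By boundedness,
$Y_h^{(k)}\to V_h$ in $L^1$, and the fit hypothesis completes the induction.

Couple the fitted and population controllers until their first disagreement.
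By Lemma~\ref{lem:occ}, a disagreement has probability at most
$C\sum_h\E\,\mu\{a_h^{(k)}\ne a_h\}\to0$. Returns are bounded, so the
expected losses converge.

Now consider~\eqref{eq:example} with $\beta\le1$. Lemma~\ref{lem:reg}(i)
and~\eqref{eq:G} give $|f_h|\le C\beta$ with $C$ independent of $\beta$. Hence
$|U_h'-(P^h\Phi)'|\le C\beta$. For small fixed $\beta$, it follows that
$\sup|U_h'|\ge e^{-\sigma^2/2}/2$ at every level. In the coordinates of
Section~\ref{sec:smooth}, this gives $\sup|g_h|\ge c\beta$ for large $H$.

At $\eps=0$, identity~\eqref{eq:identity} shows that $s_{h+1}(x)$ is the value
of one of the four functions
\[
i\,g_h(x)+j\,g_h(x^+)-\delta\kappa_h(x),\qquad i,j\in\{0,1\}.
\]
All four are real analytic. The one with $i=j=0$ is nonzero because
$\kappa_h\not\equiv0$. The others are nonzero for large $H$, by the lower
bound on $\sup|g_h|$ and Lemma~\ref{lem:reg}(ii). The function
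$s_1=-\dq\Phi$ is also analytic and nonzero. Each level therefore has only
finitely many ties.
\end{proof}

\end{document}
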